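\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\optbs}{\textnormal{opt}_{\textnormal{bs}}}
\newcommand{\optstd}{\textnormal{opt}_{\textnormal{std}}}
\newcommand{\optambr}{\textnormal{opt}_{\textnormal{amb,r}}}
\newcommand{\cartr}{\textnormal{CART}_{\textnormal{r}}}
\newcommand{\Sel}{\operatorname{Sel}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The second-order term in the price of bandit feedback for mistake-bounded online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the families of functions with $k$ possible outputs whose optimal mistake bound under standard feedback is $M\ge2$. We prove that the largest optimal mistake bound of such a family under bandit feedback is
\[(M-1)k\ln k+(M-2)k\ln\ln k+O(Mk),\]
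uniformly in $k$ and $M$. This sharpens bounds from (Long, Theoretical Computer Science, 2020) and (Geneson and Tang, 2024), and it solves a problem from the latter paper. It also shows that the families of linear functions used in those papers are not extremal when $M\ge3$ and $k$ is large. In addition, we find the leading term of the corresponding maximum for $r$-input delayed ambiguous reinforcement for every $M>r$.
\end{abstract}

\section{Introduction}

This paper concerns the cost of weak feedback in the mistake-bound model of online learning \cite{angluin,littlestone}. A deterministic learner knows a family $F$ of functions from a set $X$ to a set $Y$, and an adversary hides some $f\in F$. In each round the adversary presents an input $x$ and the learner guesses $f(x)$. The learner is then shown $f(x)$ in the \emph{standard} model, while in the \emph{bandit} model it only hears YES or NO. We write $\optstd(F)$ and $\optbs(F)$ for the numbers of mistakes in the two models under optimal play. Following Geneson and Tang \cite{gt}, let $\optbs(k,M)$ be the maximum of $\optbs(F)$ over all families with $|Y|=k$ and $\optstd(F)=M$.

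Auer and Long \cite{auer} proved that $\optbs(k,M)=O(Mk\ln k)$. Long \cite{long} observed that $\optbs(k,1)=k-1$ and obtained the bounds
\[(1-o(1))(M-2)k\ln k\le\optbs(k,M)\le(1+o(1))Mk\ln k,\]
where the proof of the lower bound was corrected by Geneson \cite{geneson}. These bounds leave open the order of $\optbs(k,2)$. Geneson and Tang \cite{gt} determined it by showing that
\[\left(\frac1{8\ln2}-o(1)\right)k\ln k\le\optbs(k,2)\le\lceil k\ln k\rceil+2k.\]
They asked whether $\optbs(k,M)/(k\ln k)$ converges as $k\to\infty$ for fixed $M\ge2$. They also proved that $\optbs(k,M)/M$ converges as $M\to\infty$ for fixed $k$, and asked for the limit. Bounds that are sharp up to constant factors have since been found for randomized learners by Filmus et al.\ \cite{filmus} and for agnostic learning by Geneson, Li, and Tang \cite{glt}.

Our main result is that for all $k\ge3$ and $M\ge2$,
\begin{equation}\label{eq:main}
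\optbs(k,M)=(M-1)k\ln k+(M-2)k\ln\ln k+O(Mk),
\end{equation}
with an absolute implied constant. In particular, $\optbs(k,2)=k\ln k+O(k)$. The first limit above therefore exists and equals $M-1$, and the second equals $k\ln k+k\ln\ln k+O(k)$.

Most of the work goes into the second term of the lower bound. A term of order $k\ln\ln k$ arises in the usual analysis of weighted majority voting, and \eqref{eq:main} shows that no learner can avoid it once $M\ge3$. The lower bounds in \cite{long,geneson,gt} use linear functions over finite fields, and we will see that those families cannot produce this term. We use instead a family whose inputs are transcripts of the learner's earlier guesses.

We also consider \emph{$r$-delayed ambiguous reinforcement} \cite{auer}. Here a round consists of $r$ inputs, each of which must be answered before the next is shown, and the learner then hears only whether all $r$ guesses were correct. The optimal number of wrong rounds is $\optambr(F)$. If the $r$ inputs are shown together, the problem becomes bandit learning of the family $\cartr(F)$ of maps $(x_1,\dots,x_r)\mapsto(f(x_1),\dots,f(x_r))$ with $f\in F$. Hence $\optbs(\cartr(F))\le\optambr(F)$. For fixed $r$ and $\optstd(F)=M$, Geneson and Tang \cite{gt} proved that $\optambr(F)\le(1+o(1))Mk^r\ln k$. Feng et al.\ \cite{feng} gave families with $\optbs(\cartr(F))\ge(1-o(1))(M-2r)k^r\ln k$ when $M>2r$. We show that the maximum of each quantity is $(1+o(1))(M-r)k^r\ln k$ for every $M>r$.

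Section~\ref{s:upper} contains the learning strategy for all of our upper bounds. In Section~\ref{s:lower}, we develop the adversary's tools, including a covering game on a random design. We use them in Section~\ref{s:main} to prove \eqref{eq:main}, and in Section~\ref{s:amb} to treat delayed ambiguous reinforcement. Section~\ref{s:discuss} lists some remaining questions.

\section{Upper bound strategy}\label{s:upper}

Our learner uses weighted majority voting among copies of a standard learner, as in \cite{LW,auer,long}. We combine two ideas from \cite{gt}. One is to treat the beginning and the end of the process separately, which was done there for $M=2$. The other is to let only the winners of one vote take part in the next vote of the same round. The case $r=1$ of the following theorem is the bandit model.

\begin{thm}\label{thm:upper}
Fix $r\ge1$. If $k\ge3$, $M\ge r+1$, and $F$ has codomain of size $k$ and $\optstd(F)\le M$, then
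\[\optambr(F)\le(M-r)k^r\ln k+(M-r-1)k^r\ln\ln k+O(Mk^r),\]
where the implied constant depends only on $r$.
\end{thm}

\begin{proof}
Let $A_s$ learn $F$ with at most $M$ mistakes in the standard model. A \emph{copy} of $A_s$ has a memory, which is a sequence of input--output pairs on each of which $A_s$ errs when it is fed the sequence in order. The length of the memory is the \emph{depth} of the copy. The \emph{vote} of a copy on an input is the guess that $A_s$ would make if that input came directly after the memory. We begin with one copy of depth $0$, and we change nothing after a YES.

Put $s=r(k-1)$. Suppose that the answer in a round with inputs $x_1,\dots,x_r$ is NO, and that some copy voted for all $r$ of our guesses. To \emph{split} this copy is to replace it by the $s$ copies obtained by appending to its memory one pair $(x_i,y)$, where $y$ differs from its vote on $x_i$. If its depth is $M$, splitting simply deletes it. If the memory of the copy agrees with the hidden function, then its depth is less than $M$ and one of the new memories also agrees with the hidden function. So some copy always remains.

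Let $\lambda=2s\ln k$, give each copy of depth $d$ the weight $\lambda^{M-d}$, and let $W$ be the total weight. A split destroys at least a fraction $1-\frac1{2\ln k}\ge\frac12$ of the weight of the copy. The learner proceeds in three phases.

First, while there is a copy of depth at most $r$, the learner follows one such copy and splits only that copy after a NO. This phase has at most $1+s+\dots+s^r\le2s^r$ mistakes. At its end there are at most $s^{r+1}$ copies, all of depth $r+1$, so $W\le s^{r+1}\lambda^{M-r-1}$.

Second, while $W>s^r$, the learner answers each input by a weighted plurality vote among the copies that voted for all of its earlier guesses in the round. The copies that voted for all $r$ guesses have weight at least $W/k^r$, and all of them are split after a NO. Each mistake thus multiplies $W$ by at most $\exp(-(1-\frac1{2\ln k})k^{-r})$. The number of mistakes in this phase is at most
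\[1+k^r\left(1+\frac1{\ln k}\right)\bigl(\ln s+(M-r-1)\ln\lambda\bigr).\]

Third, the learner follows any one copy and splits it after a NO. Each mistake lowers $W$ by at least $\frac12$, so there are at most $2s^r$ further mistakes. The theorem follows because $\ln s=\ln k+O(1)$ and $\ln\lambda=\ln k+\ln\ln k+O(1)$.
\end{proof}

\section{Lower bound strategy}\label{s:lower}

As in \cite{gt}, our adversaries always answer NO and keep each partition of the remaining candidates for a whole batch of guesses. We let the batch size depend on the number of candidates. The next lemma provides the schedule.

\begin{lemma}\label{lem:batch}
Fix $\gamma\ge1$. For every integer $Q\ge8$ and real $\mu\ge1$, there are $m\ge0$ and positive integers $b_1,\dots,b_m\le Q$ with
\[b_1+\dots+b_m\ge Q\ln\mu-O(Q+\ln\mu)\]
and with the following property. If $N_0,\dots,N_m$ are nonnegative, $N_0\ge\mu Q$, and
\[N_i\ge\left(1-\frac{b_i}Q\right)N_{i-1}-\gamma\sqrt{QN_{i-1}}\qquad(1\le i\le m),\]
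then $N_m>0$. The implied constant depends only on $\gamma$.
\end{lemma}

\begin{proof}
Let $\mu_0=\mu$. As long as $\mu_{i-1}\ge(8\gamma)^4$, define
\[\theta_i=\mu_{i-1}^{-1/4},\qquad b_i=\lceil Q\theta_i\rceil,\qquad\varepsilon_i=b_i/Q,\qquad\mu_i=(1-\varepsilon_i-\gamma\theta_i^2)\mu_{i-1}.\]
Since $\varepsilon_i+\gamma\theta_i^2\le\frac12$, induction gives $N_i\ge\mu_iQ>0$. Since $\varepsilon_i\ge\theta_i$, we have $\mu_i^{1/4}\le\mu_{i-1}^{1/4}-\frac14$. Hence the process stops after some number $m$ of steps, and $\sum_i\theta_i^2=O(1)$.

From $\theta_i\le\varepsilon_i\le\theta_i+1/Q$ we get $\varepsilon_i^2\le\theta_i^2+2\varepsilon_i/Q$, so
\[\ln(\mu_{i-1}/\mu_i)\le(1+O(1/Q))\varepsilon_i+O(\theta_i^2).\]
Summing over $i$ yields $\ln\mu\le(1+O(1/Q))\sum_i\varepsilon_i+O(1)$, which is the required bound.
\end{proof}

\noindent{\bf The covering game.} By a \emph{net} we mean a finite set $\mathcal P$ of \emph{points}, a set $\Sigma$ of $q$ \emph{symbols}, and maps $\ell_a:\mathcal P\to\Sigma$ indexed by \emph{directions} $a$, such that a point is determined by its symbols in any two different directions. Two of the directions are named $0$ and $1$. We call $\ell_0(P)$ the \emph{row} of $P$ and $\ell_1(P)$ its \emph{column}. For $R,C\subseteq\Sigma$, the \emph{rectangle} $R\times C$ is the set of points with row in $R$ and column in $C$. It is \emph{large} if $|R|,|C|\ge q/4$.

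In each round of the \emph{covering game}, the adversary announces a direction $a\notin\{0,1\}$ and the learner chooses a symbol $z$. This move \emph{hits} every point $P$ with $\ell_a(P)=z$. The next theorem says that the adversary can last for about $q\ln\ln q$ additional rounds if points are allowed to survive one hit. This is the source of the second term in \eqref{eq:main}.

\begin{thm}\label{thm:game}
Let $K$ and $p$ be primes such that $q=Kp$ is sufficiently large and $q^{2/5}\le K\le3q^{2/5}$. There is a net with $q$ symbols for which the following holds. For each $h\in\{0,1\}$, there are an integer
\[t_h\ge q\ln q+hq\ln\ln q-O(q)\]
and a deterministic adversary strategy which guarantees that after $t_h$ rounds, every large rectangle contains a point that has been hit at most $h$ times.
\end{thm}

We first describe the net and then establish three lemmas about it. The construction is the method of Bose, Shrikhande, and Parker \cite{bsp}, which fills each block of a design with a small orthogonal array. We randomize it independently in each block.

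Let $\Sigma=\{1,\dots,K\}\times\mathbb F_p$. A \emph{line} is a set $\{(i,v+iv'):1\le i\le K\}$ with $v,v'\in\mathbb F_p$. There are $p^2=\Theta(q^{6/5})$ lines, and two of them share at most one symbol because $K\le p$. For each line $B$, independently choose a uniformly random bijection $\pi_B:\mathbb F_K\to B$. The points \emph{over} $B$ are the $K(K-1)$ pairs $(B,u)$ in which $u$ is an affine bijection of $\mathbb F_K$. The directions are the elements of $\mathbb F_K$, and
\[\ell_a(B,u)=\pi_B(u(a)).\]
If $(B,u)$ and $(B',u')$ agree in two directions, then $B$ and $B'$ share two symbols, so $B=B'$. Then $u$ and $u'$ agree at two arguments, so $u=u'$. Thus we have a net. A \emph{transversal} is a set with at most one point over each line.

Put $\delta=q^{-1/10}$. A line $B$ is \emph{balanced} for $Z\subseteq\Sigma$ if $|B\cap Z|/K$ is within $\delta$ of $|Z|/q$. For a uniformly random line, $|B\cap Z|$ is a sum of $K$ pairwise independent indicators and has mean $K|Z|/q$. By Chebyshev's inequality, at most $p^2/(K\delta^2)$ lines are unbalanced. This gives the first of the following facts, and the second is immediate from the definition.
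\begin{itemize}
\item[(B1)] For each $Z$, all but $O(q)$ lines are balanced for $Z$.
\item[(B2)] If $B$ is balanced for $Z$ and we condition on at most $\delta K$ values of $\pi_B$, then any other given value of $\pi_B$ lies in $Z$ with probability $|Z|/q+O(\delta)$.
\end{itemize}
Note that $\delta K\ge q^{3/10}$.

\begin{lemma}\label{lem:dir}
If $n=O(\ln^2q)$, there is a set $A=\{0,1,a_1,\dots,a_n\}$ of $n+2$ directions such that $|u(A)\cap u'(A)|\le7$ for all distinct affine bijections $u,u'$.
\end{lemma}

\begin{proof}
Form $A$ from $n+2$ independent uniform samples from $\mathbb F_K$. They are distinct with probability $1-o(1)$. Suppose that an affine bijection $\phi$ other than the identity maps eight elements of $A$ into $A$. At least seven of these elements $a$ are not fixed by $\phi$. Each of the corresponding pairs $(a,\phi(a))$ meets at most two others, so three of the pairs are disjoint. For a given $\phi$, the probability that six of the samples form three such pairs is at most $(n+2)^6K^{-3}$. There are fewer than $K^2$ choices of $\phi$, so with probability $1-o(1)$ this happens for none of them. Taking $\phi=(u')^{-1}u$ gives the intersection bound. That bound also holds for every affine image of $A$, so we may assume that $0,1\in A$.
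\end{proof}

Fix $h\in\{0,1\}$, and put
\[b=\left\lfloor\frac q{\ln q}\right\rfloor,\qquad n=\left\lfloor\frac qb(2\ln K+h\ln\ln q)\right\rfloor,\qquad\tau=\frac{nb}q.\]
Thus $n=\Theta(\ln^2q)$ and $\tau=\Theta(\ln q)$. The adversary's \emph{opening} consists of $n$ batches of $b$ rounds, where batch $i$ uses the direction $a_i$ from Lemma~\ref{lem:dir}. A point \emph{survives} if it is hit at most $h$ times in the opening.

\begin{lemma}\label{lem:open}
There is a constant $c_1>0$ such that the following holds with probability $1-o(1)$. For every sequence of moves of the learner in the opening, some transversal of surviving points has at least $c_1p^2$ points in every large rectangle.
\end{lemma}

\begin{proof}
Choose a uniformly random ordering of the points over each line, independently of everything else. Given the learner's moves, let $S$ consist of the first surviving point over each line that has one.

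Fix the moves and a large rectangle $R\times C$. Let $Z_i$ be the set of symbols chosen in batch $i$, and let $Z_i'$ be the set of those chosen exactly once in that batch. Put $\alpha_i=|Z_i|/q$, $\beta_i=|Z'_i|/q$, $\beta=\sum_i\beta_i$, and
\[\rho=\prod_{i=1}^n(1-\alpha_i),\qquad\sigma=\rho(1+\beta)^h.\]
Counting the moves in batch $i$ gives $2\alpha_i-\beta_i\le b/q$ and $\beta_i\le\alpha_i\le b/q$. Hence $\beta\le\tau$, $\sum_i\alpha_i\le(\tau+\beta)/2$, and $\sum_i\alpha_i^2=O(1)$. It follows that $\rho=\Omega(e^{-\tau}e^{(\tau-\beta)/2})$. Since $e^{(\tau-\beta)/2}(1+\beta)\ge(1+\frac{\tau-\beta}2)(1+\beta)\ge\tau/2$, we obtain
\begin{equation}\label{eq:sigma}
\sigma=\Omega(\tau^he^{-\tau})=\Omega(K^{-2}).
\end{equation}

By (B1), at least $p^2/2$ lines are balanced for all of the $2n+2$ sets $R$, $C$, $Z_i$, $Z_i'$. Let $B$ be such a line, let $(B,u)$ be a point, and let $I\subseteq\{1,\dots,n\}$ omit at most seven indices. Condition on at most $n$ values of $\pi_B$ at arguments outside $\{u(a_i):i\in I\}$. We claim that then
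\begin{equation}\label{eq:cond}
\Pr\bigl((B,u)\text{ is hit at most $h$ times in the batches indexed by }I\bigr)=\Theta(\sigma).
\end{equation}
To see this, reveal the values $\pi_B(u(a_i))$ for $i\in I$ one at a time and use (B2). As $n\delta=o(1)$, the probability of no hit is $\prod_{i\in I}(1-\alpha_i+O(\delta))=\Theta(\rho)$. In the same way, the probability of exactly one hit, occurring in batch $i$, is $\Theta(\rho\beta_i)+O(\rho\delta)$. Since $\sum_{i\in I}\beta_i=\beta-o(1)$, adding these estimates proves \eqref{eq:cond}.

Let $\nu$ count the surviving points over $B$, and let $\nu'$ count those that lie in $R\times C$. A given point over $B$ lies in $R\times C$ with probability $\Omega(1)$ by (B2). Conditioning on its row and column and applying \eqref{eq:cond}, we find that $\Ex\nu'=\Omega(K^2\sigma)$.

For $u\ne u'$, Lemma~\ref{lem:dir} shows that $u'(a_i)\notin u(A)$ for all but at most seven indices $i$. Conditioning on $\pi_B(u(a_1)),\dots,\pi_B(u(a_n))$ and applying \eqref{eq:cond} to $u'$, we find that $(B,u)$ and $(B,u')$ both survive with probability $O(\sigma^2)$. By \eqref{eq:sigma},
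\[\Ex\nu^2=O(K^2\sigma+K^4\sigma^2)=O(K^4\sigma^2).\]
Interpret $\nu'/\nu$ as $0$ when $\nu=0$. By the Cauchy--Schwarz inequality, the probability that $S$ has a point over $B$ in $R\times C$ is
\[\Ex\frac{\nu'}\nu\ge\frac{(\Ex\nu')^2}{\Ex(\nu'\nu)}\ge\frac{(\Ex\nu')^2}{\Ex\nu^2}\ge c_0\]
for an absolute constant $c_0>0$.

These events are independent for different lines. By the Chernoff bound, $S$ has fewer than $c_0p^2/4$ points in $R\times C$ with probability at most $\exp(-c_0p^2/16)$. There are at most $q^{nb}4^q=\exp(O(q\ln^2q))$ choices of the moves and the rectangle. Since $p^2=\Theta(q^{6/5})$, a union bound proves the lemma with $c_1=c_0/4$.
\end{proof}

After the opening, the adversary chooses directions adaptively. The proof of the next lemma is the usual counting argument for random extractors (see \cite{vadhan}).

\begin{lemma}\label{lem:ext}
There is a constant $\gamma\ge1$ such that, with probability $1-o(1)$, every transversal $S$ has a direction $a\notin\{0,1\}$ with the following property. For every rectangle and every $Z\subseteq\Sigma$, if $N$ points of $S$ lie in the rectangle, then at most $|Z|N/q+\gamma\sqrt{qN}$ of these points $P$ have $\ell_a(P)\in Z$.
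\end{lemma}

\begin{proof}
Fix $S$ and let $m=\lfloor q^{3/10}\rfloor-1$. Reveal $\ell_0,\ell_1,\dots,\ell_{m+1}$ on $S$ in this order. Consider the moment just before $\ell_a$ is revealed, where $a\ge2$. It is already known which points of $S$ lie in each rectangle. The values $\ell_a(P)$ for $P\in S$ are conditionally independent, because the points lie over different lines.

Fix a rectangle containing $N\ge1$ points of $S$, and fix $Z$. By (B1) and (B2), the conditional expectation of the number of these points with $\ell_a(P)\in Z$ is at most
\[|Z|N/q+O(\delta N)+O(\min(N,q))=|Z|N/q+O(\sqrt{qN}).\]
Here we used $N\le p^2=O(q^{6/5})$. By Hoeffding's inequality, the number exceeds its expectation by $\sqrt{2qN}$ with probability at most $e^{-4q}$. There are $8^q$ choices of $R$, $C$, and $Z$. So for a suitable $\gamma$, the direction $a$ fails with conditional probability at most $e^{-q}$, and all $m$ directions fail with probability at most $e^{-qm}$. Finally, there are at most $K^{2p^2}=\exp(O(q^{6/5}\ln q))$ transversals, while $qm=\Theta(q^{13/10})$.
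\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Fix bijections $\pi_B$ satisfying Lemma~\ref{lem:ext}, as well as Lemma~\ref{lem:open} for both values of $h$. The adversary plays the opening and takes the transversal $S$ from Lemma~\ref{lem:open}. It then plays batches whose sizes $b_i$ are given by Lemma~\ref{lem:batch} with $Q=q$ and $\mu=c_1p^2/q$. In each batch it uses the direction that Lemma~\ref{lem:ext} assigns to the current $S$, and afterwards it deletes from $S$ all points hit in that batch.

For each large rectangle, the successive numbers of points of $S$ in the rectangle satisfy the hypotheses of Lemma~\ref{lem:batch}. So some point remains, and it has been hit at most $h$ times. The total number of rounds is
\[t_h=nb+\sum_ib_i\ge q\left(2\ln K+h\ln\ln q+\ln\frac{p^2}q\right)-O(q),\]
which is the claimed bound because $Kp=q$.
\end{proof}

\section{Bounds on $\optbs(k,M)$}\label{s:main}

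We now prove the main result. The lower bound strings together $M-1$ covering games, and in all but the last of them a function may survive one hit. It does so by taking an exceptional value at the input where the hit occurs. The difficulty is to ensure that these exceptional values cause no extra mistakes in the standard model, where inputs may arrive in any order.

\begin{thm}\label{thm:main}
For all $k\ge3$ and $M\ge2$,
\[\optbs(k,M)=(M-1)k\ln k+(M-2)k\ln\ln k+O(Mk),\]
where the implied constant is absolute.
\end{thm}

The upper bound is Theorem~\ref{thm:upper} with $r=1$. For the lower bound we may assume that $k$ exceeds a large absolute constant. Choose a prime $K$ between $(k/7)^{2/5}$ and $2(k/7)^{2/5}$, let $p$ be the largest prime not exceeding $k/(7K)$, and put $q=Kp$. The prime number theorem with its classical error term provides a prime in $[x-x/\ln x,x]$ for all large $x$, so
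\begin{equation}\label{eq:q}
k-O(k/\ln k)\le7q\le k.
\end{equation}
Fix the net, the integers $t_0,t_1$, and the two strategies from Theorem~\ref{thm:game}, and let
\[L=(M-2)t_1+t_0.\]
The codomain $Y$ is a set of size $k$ containing $\mathbb Z_7\times\Sigma$. We call $\{g\}\times\Sigma$ \emph{block} $g$. The domain $X$ is the set of finite sequences of elements of $Y$. Our family is $F=\bigcup_{g\in\mathbb Z_7}F_g$, and we fix $g$ while defining $F_g$.

\medskip\noindent{\bf Stages.} Given $x\in X$, read its entries in block $g$ as the learner's moves in $M-1$ consecutive covering games, and ignore all other entries. The first $M-2$ games have $t_1$ rounds each and use the strategy for $h=1$. The last has $t_0$ rounds and uses the strategy for $h=0$. If $x$ has at least $L$ entries in block $g$, we say that $x$ is \emph{finished}. Otherwise the \emph{stage} of $x$ is the number of the game to which the next move would belong, and $a(x)$ is the direction announced for that move. If $x'$ is an unfinished proper prefix of $x$, we say that $P$ is \emph{hit at $x'$ along $x$} when the entry of $x$ following $x'$ is $(g,\ell_{a(x')}(P))$.

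\medskip\noindent{\bf Selected points.} Let $G_1(x)$ be a set of $\lceil q/2\rceil$ symbols that does not depend on $x$. If $x$ completes game $j\le M-2$, we choose a set $\Sel_j(x)$ of $\lceil q/2\rceil$ points such that
\begin{itemize}
\item each of them has its row in $G_j(x)$ and was hit at most once in game $j$,
\item at most two of them lie in any row, and at most one lies in any column.
\end{itemize}
Then $G_{j+1}(x)$ is the set of their columns. The points can be chosen greedily. Indeed, until the set is complete, at least $q/4$ rows in $G_j(x)$ have been used fewer than two times and at least $q/2$ columns are unused, so Theorem~\ref{thm:game} supplies another point. We make this choice depend only on the moves in the first $j$ games.

\medskip\noindent{\bf The functions.} A function $f\in F_g$ is specified by a finished sequence $\xi$ and points $P_1,\dots,P_{M-1}$ such that, for each $j\le M-2$, we have $P_j\in\Sel_j(\xi)$ and the column of $P_j$ is the row of $P_{j+1}$. Write $w_j$ and $w_{j+1}$ for the row and column of $P_j$. We call $w_1,\dots,w_M$ the \emph{coordinates} of $f$. Different specifications may give the same function. We keep them as separate members of $F_g$, which does not affect mistake bounds.

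Let $j\le M-2$. There is at most one prefix of stage $j$ at which $P_j$ is hit along $\xi$. If it exists, call it $d_j$, and let $e_j$ be $d_j$ followed by the entry $(g,\ell_{a(d_j)}(P_j))$. Otherwise $d_j$ is undefined, and $e_j$ is the shortest prefix of $\xi$ that completes game $j$. We leave $d_{M-1}$ undefined.

We say that $f$ is \emph{active} at an input $x$ of stage $j$ if either $j=1$, or $e_{j-1}$ is a prefix of $x$ and $P_{j-1}\in\Sel_{j-1}(x)$. No function is active at a finished input. Note that $f$ is active at every unfinished prefix of $\xi$, including each $d_j$. With $j$ denoting the stage of $x$ when $x$ is unfinished, define
\[f(x)=\begin{cases}
(g,\ \ell_{a(x)}(P_j))&\text{if $f$ is active at $x$ and $x\ne d_j$,}\\
(g+1,\ w_{j+2})&\text{if $x=d_j$,}\\
(g+3,\ w_1)&\text{if $f$ is not active at $x$.}
\end{cases}\]
We call these three types of output \emph{ordinary}, \emph{exceptional}, and \emph{idle}.

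\begin{lemma}\label{lem:bandit}
We have $\optbs(F)\ge7L-1$.
\end{lemma}

\begin{proof}
For $7L-1$ rounds, the adversary presents the sequence of all previous guesses as the input and answers NO. Some block $g$ contains fewer than $L$ of the guesses, so none of the inputs was finished for this $g$. Extend the sequence of guesses to a finished sequence $\xi$.

By Theorem~\ref{thm:game}, some point $P_{M-1}$ with row in $G_{M-1}(\xi)$ is not hit in the last game. For $j=M-2,\dots,1$, let $P_j$ be the point of $\Sel_j(\xi)$ whose column is the row of $P_{j+1}$. This specifies a function $f\in F_g$ that is active at every presented input $x$. Let $j$ be the stage of $x$. If $x=d_j$, then the guess was in block $g$ and $f(x)$ is in block $g+1$. Otherwise $P_j$ is not hit at $x$, which means that the guess differs from $f(x)$. Thus every NO is consistent with $f$.
\end{proof}

It remains to show that $\optstd(F)\le M$. We begin with what the learner can infer from an input at which the hidden function is active.

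\begin{lemma}\label{lem:active}
Suppose that $f\in F_g$ is active at an input $x$ of stage $J$, and let $j<J$. Then $P_j\in\Sel_j(x)$, and $d_j$ and $e_j$ are unchanged if $\xi$ is replaced by $x$ in their definitions. In particular, they are determined by $x$ and $P_j$.
\end{lemma}

\begin{proof}
The sequence $e_{J-1}$ is a common prefix of $x$ and $\xi$ that completes the first $J-2$ games. This proves the lemma for $j\le J-2$. For $j=J-1$, we have $P_j\in\Sel_j(x)$ by definition, so $P_j$ is hit at most once in game $j$ along $x$. If $d_j$ is defined, then this hit occurs at $d_j$, since $e_j$ is a prefix of $x$. If $d_j$ is undefined, then $x$ and $\xi$ agree through the end of game $j$.
\end{proof}

An \emph{observation} is either a pair $(x,y)$, asserting that $f(x)=y$, or a statement giving the value of $w_1$. For a finite set $E$ of observations, let $V(E)$ be the set of members of $F_g$ consistent with $E$. We only consider sets $E$ for which $V(E)$ is nonempty. The block of $y$ tells us the type of a pair $(x,y)$. An ordinary or exceptional pair has the stage and direction of $x$.

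Form a graph on $\{1,\dots,M\}$ by joining $j$ to $j+1$ whenever $E$ has an ordinary observation of stage $j$. Call its components \emph{runs}. A run is \emph{fixed} if at least one of the following holds.
\begin{itemize}
\item It contains an index $i$ such that an observation gives $w_i$ directly. This is an idle observation or a statement if $i=1$, and an exceptional observation of stage $i-2$ if $i\ge3$.
\item It contains $j$ and $j+1$, where $E$ has ordinary observations of stage $j$ with two different directions.
\end{itemize}
Let $U(E)$ be the set of least elements of the runs that are not fixed. Thus $U(\emptyset)=\{1,\dots,M\}$.

Given $\ell_a(P_j)$ for some $a\notin\{0,1\}$, each of $w_j$ and $w_{j+1}$ determines the other. Given $\ell_a(P_j)$ for two directions $a$, both are determined. This yields the following facts.
\begin{itemize}
\item[(R1)] The coordinates in a fixed run are constant on $V(E)$. If $i\ge2$ and $i\notin U(E)$, then $w_{i-1}$ determines $w_i$ on $V(E)$.
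\item[(R2)] Adding an observation replaces $U(E)$ by a subset. An observation that gives $w_i$ directly yields a proper subset unless the run of $i$ was fixed. An ordinary observation of stage $j$ and direction $a$ yields a proper subset unless $j$ and $j+1$ were both in fixed runs, or $E$ had an ordinary observation with the same stage and direction. In these last two cases, $\ell_a(P_j)$ is constant on $V(E)$.
\end{itemize}

\begin{lemma}\label{lem:one}
We have $\optstd(V(E))\le|U(E)|$.
\end{lemma}

\begin{proof}
The learner adds the revealed pair to $E$ after each mistake, and ignores the other rounds. We describe its guess on an input $x$ in two cases. In the first case, every mistake decreases $|U(E)|$. In the second, we bound all remaining mistakes by $|U(E)|$. By an \emph{output} we mean a value taken at $x$ by some member of $V(E)$.

\medskip\noindent\emph{Case 1: $1\in U(E)$.} We show that at most one output leaves $U(E)$ unchanged. The learner guesses that output if it exists.

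Every idle output removes $1$ from $U(E)$, so we may assume that $x$ is unfinished, with stage $j$. By (R1) and (R2), at most one ordinary output and at most one exceptional output leave $U(E)$ unchanged. Suppose that there is one of each. Then $\ell_{a(x)}(P_j)$ has a constant value $z$ on $V(E)$, and $j+2$ is in a fixed run. Therefore $E$ has either an exceptional observation of stage $j$, or an ordinary observation at an input $x_0$ of stage $j+1$ or $j+2$.

In the former situation, $d_j$ is constant on $V(E)$. In the latter, Lemma~\ref{lem:active} shows that $x=d_j$ exactly when $x$ followed by $(g,z)$ is a prefix of $x_0$. Either way, the condition $x=d_j$ holds for all members of $V(E)$ or for none. This contradicts the existence of both an ordinary and an exceptional output.

\medskip\noindent\emph{Case 2: $1\notin U(E)$.} Now $w_1$ is constant on $V(E)$, and we stay in this case as $E$ grows. Let $J$ be the largest stage of an ordinary or exceptional observation in $E$, or let $J=1$ if there is none. By Lemma~\ref{lem:active}, each $P_j$ with $j<J$ lies in a known set having at most two points in each row. Together with (R1), this gives the following.
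\begin{itemize}
\item[($*$)] For $2\le i\le J$, each value of $w_{i-1}$ allows at most two values of $w_i$ on $V(E)$, and at most one if $i\notin U(E)$.
\end{itemize}
Let $H$ be the set of tuples $(w_1,\dots,w_J)$ that occur in $V(E)$, let $U^+=\{i\in U(E):i>J\}$, and define
\[\Psi(E)=\log_2|H|+|U^+|.\]
By ($*$), we have $0\le\Psi(E)\le|U(E)|$. So it suffices to find a guess for which every mistake lowers $\Psi$ by at least $1$.

For an output $y$, let $E_y=E\cup\{(x,y)\}$, and let $H_y\subseteq H$ be the set of tuples $(w_1,\dots,w_J)$ that occur in $V(E_y)$. The new observation may have stage greater than $J$. Applying ($*$) for $E_y$ to the indices above $J$ gives
\[\Psi(E_y)\le\log_2|H_y|+|U(E_y)\cap U^+|.\]
Call $y$ \emph{stale} if $U^+\subseteq U(E_y)$. An output that is not stale lowers $\Psi$ by at least $1$. We will show that the sets $H_y$ for stale $y$ are pairwise disjoint. The learner then guesses the stale $y$ with $|H_y|>|H|/2$, if there is one, and every other stale output also lowers $\Psi$ by at least $1$.

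Fix $\omega\in H$, and let $V_\omega$ consist of the members of $V(E)$ with $(w_1,\dots,w_J)=\omega$. We must show that at most one stale output occurs on $V_\omega$. By the choice of $J$, each index $i\ge J+2$ forms a run by itself. Such an index belongs to $U^+$ unless $i=J+2$ and $E$ has an exceptional observation of stage $J$. Using (R1) and Lemma~\ref{lem:active}, we conclude the following.
\begin{itemize}
\item[(i)] Every $w_i$ with $i\notin U^+$ is constant on $V_\omega$.
\item[(ii)] For $i<J$, each of $P_i$, $d_i$, $e_i$ is the same throughout $V_\omega$.
\item[(iii)] If $J+2\le i\le M$ and $i\notin U^+$, then $i=J+2$, and $d_J$ is defined and constant on $V_\omega$.
\end{itemize}

There is at most one idle output, so we may again assume that $x$ is unfinished, with stage $j$. If an exceptional output is stale, then $j+2\notin U^+$. If an ordinary output is stale, then $j,j+1\notin U^+$. Indeed, such an output prevents $j+1$ from being least in its run, so $j+1\notin U^+$. If we had $j\in U^+$, then $j>J$ and $j+1$ would be least in its run for $E$. That run would have to be fixed, and joining $j$ to it would remove $j$ from $U^+$. By (i), it follows that at most one stale output of each type occurs on $V_\omega$.

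Suppose that a stale exceptional output occurs on $V_\omega$. Then $j\le J$ by (iii), and $d_j$ is constant on $V_\omega$ by (ii) or (iii). So every member of $V_\omega$ has an exceptional output at $x$.

Suppose instead that a stale ordinary output occurs on $V_\omega$. Then $j\le J+1$ by (iii). If $2\le j\le J$, then $P_{j-1}$ and $e_{j-1}$ are constant on $V_\omega$ by (ii). If $j=J+1$, then $P_J$ is constant by (i) and $d_J$ is defined and constant by (iii), so $e_J$ is constant as well. In these cases, and trivially when $j=1$, every member of $V_\omega$ is active at $x$. So no idle output occurs on $V_\omega$.

Thus stale outputs of two different types cannot both occur on $V_\omega$, which completes the proof.
\end{proof}

A single family $F_g$ places its ordinary outputs in only one block, which is why Lemma~\ref{lem:bandit} needs all seven families. The next lemma shows that not knowing $g$ costs the standard learner nothing. We use the fact that two different translates of $\{0,1,3\}$ in $\mathbb Z_7$ have exactly one common element.

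\begin{lemma}\label{lem:union}
We have $\optstd(F)\le M$.
\end{lemma}

\begin{proof}
Let $E$ be the set of pairs revealed in the learner's mistakes so far. On an input that already appears in $E$, the learner repeats the revealed output. Write $V_g(E)$ and $U_g(E)$ to show the dependence on $g$, and call $g$ \emph{possible} if $V_g(E)$ is nonempty. We maintain the invariant
\begin{equation}\label{eq:inv}
\optstd(V_g(E))\le M-|E|\qquad\text{for every possible }g.
\end{equation}
Some $g$ is always possible, so this implies $|E|\le M$. If only one $g$ is possible, the learner switches to an optimal algorithm for $V_g(E)$ and makes at most $M$ mistakes in total. By the property of $\{0,1,3\}$, this happens as soon as $E$ has outputs in two different blocks.

The learner guesses arbitrarily until its first mistake, which reveals some output $(c,z)$. By (R2), we then have $|U_g(E)|\le M-1$ for every possible $g$.

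The learner next guesses $(c,z)$ until its second mistake. After one observation, at most one index lies in a fixed run. By (R2), the second observation can therefore fail to shrink $U_g(E)$ only if both observations directly give the same coordinate, or both are ordinary with the same stage and direction. In either case the second output would be $(c,z)$, and there would be no mistake. So $|U_g(E)|\le M-2$ for every possible $g$ after two mistakes. By Lemma~\ref{lem:one}, the invariant has held up to this point.

Suppose that more than one $g$ is still possible. Then the two outputs are different elements of block $c$. They cannot both be idle outputs of one function, so the possible values are $g=c$ and $g=c-1$. While both remain possible, all outputs in $E$ lie in block $c$. During this period, the learner guesses an output $y$ that maximizes $\optstd(V_c(E\cup\{(x,y)\}))$. At most one $y$ can leave $\optstd(V_c(E))$ undiminished \cite{littlestone}, since otherwise the adversary could force an additional mistake at $x$. So each mistake preserves \eqref{eq:inv} for $g=c$.

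For $g=c-1$, all observations made so far in this period or before it are exceptional. Their inputs are distinct, so their stages are distinct. Hence all runs are singletons, $1\in U_g(E)$, and $|U_g(E)|=M-|E|$. Consider a further mistake, at a new input $x$, after which $g=c-1$ is still possible. An exceptional output must have a new stage, so it shrinks $U_g(E)$. An idle output also shrinks $U_g(E)$. An ordinary output of stage $j$ does so unless $j$ and $j+1$ are both in fixed runs.

In this last situation $w_j$ is known, and $P_i\in\Sel_i(x)$ for all $i<j$ by Lemma~\ref{lem:active}. The points of each $\Sel_i(x)$ have distinct columns, so $w_j$ determines $w_{j-1},\dots,w_1$ in turn. We can thus add the statement giving $w_1$ without changing the set of consistent functions, and this removes $1$ from $U_g$. In every case, Lemma~\ref{lem:one} shows that \eqref{eq:inv} is preserved for $g=c-1$.
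\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:union}, $\optstd(F)\le M$. If the inequality is strict, add $M-\optstd(F)$ new inputs and extend every function to them in all possible ways. This raises $\optstd$ to exactly $M$ and does not lower $\optbs$. Lemma~\ref{lem:bandit} and Theorem~\ref{thm:game} now give
\[\optbs(k,M)\ge7L-1\ge7q\bigl((M-1)\ln q+(M-2)\ln\ln q\bigr)-O(Mq).\]
By \eqref{eq:q}, we have $7q\ln q=k\ln k-O(k)$ and $7q\ln\ln q=k\ln\ln k-O(k)$. This proves the lower bound.
\end{proof}

The next corollary addresses the two limits from \cite{gt}. The existence of the second one was proved there using superadditivity.

\begin{cor}\label{cor:limits}
For each $M\ge2$, we have
\[\lim_{k\to\infty}\frac{\optbs(k,M)}{k\ln k}=M-1.\]
For $k\ge3$, we have
\[\lim_{M\to\infty}\frac{\optbs(k,M)}M=k\ln k+k\ln\ln k+O(k).\]
\end{cor}

\begin{cor}
For all sufficiently large $k$ and all $M\ge3$, every family attaining $\optbs(k,M)$ has more than $k^M$ members. In particular, the linear functions from $\mathbb F_k^M$ to $\mathbb F_k$ do not attain it.
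\end{cor}

\begin{proof}
Suppose that $|F|\le k^M$. A plurality vote among the consistent functions discards at least a fraction $1/k$ of them at each mistake. After $\lceil(M-1)k\ln k\rceil$ mistakes at most $k$ remain, so $\optbs(F)\le(M-1)k\ln k+k$. Since $M-2\ge M/3$, Theorem~\ref{thm:main} shows that this is less than $\optbs(k,M)$ once $k$ exceeds an absolute constant.
\end{proof}

\section{Delayed ambiguous reinforcement}\label{s:amb}

When $M\le r$, Geneson and Tang \cite{gt} showed that the maxima of $\optambr(F)$ and $\optbs(\cartr(F))$ have order $k^M$. Here we find the leading term for all remaining $M$. The lower bound uses linear functions and a second moment computation, as in \cite{long,geneson,feng,gt}, together with the schedule from Lemma~\ref{lem:batch}.

\begin{thm}\label{thm:amb}
Fix $r\ge1$. For all $k\ge3$ and $M\ge r+1$, there is a family $F$ with codomain of size $k$ and $\optstd(F)=M$ such that
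\[\optbs(\cartr(F))\ge(M-r)k^r\ln k-O(Mk^r),\]
where the implied constant depends only on $r$.
\end{thm}

\begin{proof}
We may assume that $k$ is large. Let $p$ be the largest prime not exceeding $k$, and put $Q=p^r$. Let $F$ consist of the linear maps from $\mathbb F_p^M$ to $\mathbb F_p$, where $\mathbb F_p$ is regarded as a subset of the codomain. It is well known that $\optstd(F)=M$ (see \cite{long}). An input for $\cartr(F)$ is an $r\times M$ matrix $A$, and the output is $Av$ for a hidden vector $v$.

Suppose that $N$ vectors are consistent with the answers so far. For $z\in\mathbb F_p^r$, let $n_z$ count those with $Av=z$. If $A$ is uniformly random, two distinct vectors have the same image with probability $1/Q$. Therefore
\[\Ex\sum_z\left(n_z-\frac NQ\right)^2=N+\frac{N(N-1)}Q-\frac{N^2}Q\le N.\]
Choose $A$ for which the sum is at most $N$. If the adversary presents $A$ for $b\le Q$ rounds and always answers NO, then by the Cauchy--Schwarz inequality at most $bN/Q+\sqrt{QN}$ vectors become inconsistent.

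Apply Lemma~\ref{lem:batch} with $\gamma=1$ and $\mu=p^{M-r}$. The adversary forces at least
\[(M-r)p^r\ln p-O(p^r+M\ln p)\]
mistakes while keeping some vector consistent. The theorem follows since $p\ge k-k/\ln k$.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:amb} gives the following.

\begin{cor}
Fix $r\ge1$ and let $M>r$. Over families with codomain of size $k$ and $\optstd(F)=M$, the maxima of $\optambr(F)$ and $\optbs(\cartr(F))$ are both $(1+o(1))(M-r)k^r\ln k$ as $k\to\infty$, uniformly in $M$. For $M=r+1$, both are $k^r\ln k+O(k^r)$.
\end{cor}

\section{Discussion}\label{s:discuss}

Theorem~\ref{thm:main} determines $\optbs(k,M)$ up to an additive error of $O(Mk)$. The exact value remains open, as does the exact value of the second limit in Corollary~\ref{cor:limits}. A natural next question is whether
\[\frac{\optbs(k,M)}k-(M-1)\ln k-(M-2)\ln\ln k\]
converges as $k\to\infty$ for fixed $M\ge2$. Our construction is unlikely to give the right constant, since dividing the codomain into seven blocks already costs $\Theta(Mk)$ mistakes.

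For delayed ambiguous reinforcement with $r\ge2$, our upper and lower bounds differ by $(M-r-1)k^r\ln\ln k+O(Mk^r)$. We do not know whether the term containing $\ln\ln k$ is necessary in this case.

Finally, the net in Theorem~\ref{thm:game} comes from a probabilistic argument. An explicit net with the same property would give explicit families that attain both terms of \eqref{eq:main}.

\begin{thebibliography}{99}

\bibitem{angluin} D. Angluin. Queries and concept learning. \emph{Machine Learning} 2 (1988) 319--342.

\bibitem{auer} P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning} 36 (1999) 147--181.

\bibitem{bsp} R. C. Bose, S. S. Shrikhande, and E. T. Parker. Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture. \emph{Canadian Journal of Mathematics} 12 (1960) 189--203.

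\bibitem{feng} R. Feng, J. Geneson, A. Lee, and E. Slettnes. Sharp bounds on the price of bandit feedback for several models of mistake-bounded online learning. \emph{Theoretical Computer Science} (2023). arXiv:2209.01366.

\bibitem{filmus} Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. \emph{NeurIPS} (2024). arXiv:2402.07453.

\bibitem{geneson} J. Geneson. A note on the price of bandit feedback for mistake-bounded online learning. arXiv:2101.06891 (2021).

\bibitem{glt} J. Geneson, M. Li, and L. Tang. Mistake-bounded online learning with operation caps. arXiv:2509.03892 (2025).

\bibitem{gt} J. Geneson and L. Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794 (2024).

\bibitem{littlestone} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2 (1988) 285--318.

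\bibitem{LW} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Information and Computation} 108 (1994) 212--261.

\bibitem{long} P. M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. \emph{Theoretical Computer Science} 808 (2020) 159--163.

\bibitem{vadhan} S. P. Vadhan. Pseudorandomness. \emph{Foundations and Trends in Theoretical Computer Science} 7 (2012) 1--336.

\end{thebibliography}

\end{document}
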